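# Observability Robustness under Sensor Failures Is Hard to Approximate for Every Choice of Nonzero Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—The observability robustness of a linear system is the least number of sensors whose removal makes it unobservable. We prove that, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish two kinds of $n$-state networks. In the first, removing one set of at most $n^{\varepsilon}$ sensors destroys observability for all edge weights. In the second, observability survives the removal of any $n^{1-\varepsilon}$ sensors for all nonzero edge weights. This holds for connected undirected networks of bounded degree with a dedicated sensor at every node. Hence, unless P = NP, none of the numerical, structural and strong structural robustness indices can be approximated within $n^{1-\varepsilon}$ in polynomial time, whereas the factor $n$ is trivial on these networks. The same hardness follows for minimum zero forcing forts and for minimum stopping sets in graphs of degree at most three. We also settle the problem of blocking state variables under constant bound assumptions. It is polynomial for structured systems of bounded matching deficiency, but NP-hard for numerical systems with simple spectrum.

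**Index Terms**—Observability robustness, structured system, strong structural observability, zero forcing, hardness of approximation.

## I. Introduction

The state of a linear time-invariant system can be reconstructed under $s$ sensor attacks exactly when the system stays observable after any $2s$ sensors are removed [2], [3]. The least number of sensors whose removal destroys observability is therefore a basic security index. Zhang, Xia and Liu [1] call its computation the *minimal sensor removal observability problem (minSRO)*. They also introduce the *minimal state variable blocking observability problem (minSBO)*. They prove both NP-hard, for numerical and for structured systems (see also [4]). They suggest, from its submodular structure, that the minSRO may be hard to approximate, and they leave algorithms for the minSBO open.

When numerical values are uncertain or awkward, one usually works with the zero pattern. Structural observability [5] concerns almost all weights and gives an upper bound on the index. Strong structural observability [6], which is checked by zero forcing [7], concerns all nonzero weights and gives a lower bound. Both are graph properties, so one may hope that at least one bound can be estimated. A weaker hope is to recognize the clear cases, where the upper bound is tiny or the lower bound is huge. We show that even this is NP-hard.

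Earlier hardness results treat the three indices separately. The numerical minSRO contains the problem of finding the sparsest vector in a subspace. That problem is hard within every constant factor under randomized reductions [8]. Recently Hair and Sahai [9, Theo. 1.6] proved deterministic NP-hardness within $n^{1-\varepsilon}$ over every field, which settles the exponent for the numerical minSRO. Their theorem concerns one integer matrix and makes no claim about other matrices with its pattern. The structural problem contains the generic spark problem, whose NP-hardness is classical [10]. On the strong structural side, finding a minimum zero forcing fort is NP-hard [11]. Minimum stopping sets are NP-hard to approximate within a logarithmic factor, and hard within $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial reductions [12].

Our contributions are the following.

1) We give one reduction whose outputs are either fragile for all weights or robust for all nonzero weights (Theorem 1). It gives the optimal hardness exponent for every index between the strong structural and the structural one, on undirected networks of bounded degree.

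2) The combinatorial core is that, in bipartite graphs with $N$ vertices and degree at most three, it is NP-hard to distinguish a violation of Hall's condition of size $N^\varepsilon$ from the absence of stopping sets up to size $N^{1-\varepsilon}$ (Theorem 2). This extends the minimum distance theorem of [9] to all matrices with a given sparse pattern at once.

3) We answer the question in [1] of whether the minSBO is polynomial under the constant bound assumptions used there. The answer is yes for structured systems and, unless P = NP, no for numerical ones (Theorem 4).

The proof draws on several earlier ideas. The closest is in [9], which uses lossless expansion to follow labels through unique matches between tables of a tensor code. We use that mechanism too, together with proof composition [13] and the three-dimensional tensor test [14], [15]. We need it to yield an inequality for arbitrary lists of labels, which need not solve any linear system. To pass from this inequality to zero forcing, we give a deterministic worst-case form of spatial coupling, known for random ensembles from [16], [17]. We combine it with the shifts used in zigzag-decodable codes [18].

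Section II formulates the problems and Section III collects preliminaries. Section IV states the main results, whose proofs are completed in Sections V and VI. Section VII treats the minSBO under constant bounds, and Section VIII concludes.

**Notations:** $[k]=\{1,\dots,k\}$, $\triangle$ is symmetric difference, and logarithms have base two. Expectations are over uniform choices. $C_J$ consists of the rows of $C$ indexed by $J$, and $C^J$ is $C$ with the columns outside $J$ set to zero. The symbol $\mathbf{col}$ denotes vertical stacking, and $\mathrm{grank}$ denotes generic rank. For a subspace $K$, $S\bmod K$ is the image of $S$ in the quotient by $K$.

## II. Problem Formulations

Consider the system
$$\dot x(t)=Ax(t),\qquad y(t)=Cx(t),$$
with $n$ states and sensor set $V=[r]$. Let $\bar A,\bar C$ be patterns with entries in $\{0,*\}$. A *realization* replaces each $*$ by a real number. It is *strict* if all these numbers are nonzero. A pair of patterns is *structurally observable* if some realization is observable. It is *strongly structurally observable* if every strict realization is observable.

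Let $\hat V$ index the nonzero columns of the output matrix. Each problem below asks for the least possible $|S|$. The first four are those of [1].

- **Problem 1:** $S\subseteq V$, and $(A,C_{V\setminus S})$ is unobservable.
- **Problem 2:** $S\subseteq V$, and $(\bar A,\bar C_{V\setminus S})$ is not structurally observable.
- **Problem 3:** $S\subseteq\hat V$, and $(A,C^{\hat V\setminus S})$ is unobservable.
- **Problem 4:** $S\subseteq\hat V$, and $(\bar A,\bar C^{\hat V\setminus S})$ is not structurally observable.
- **Problem 5:** $S\subseteq V$, and $(\bar A,\bar C_{V\setminus S})$ is not strongly structurally observable.

Denote the optima of Problems 1, 2 and 5 by $r_{\min}$, $r_{\rm gen}$ and $r_{\rm str}$. Every strict realization satisfies
$$r_{\rm str}\le r_{\min}\le r_{\rm gen}.\tag{1}$$

The *network* of a simple undirected graph has $\bar A_{ij}=*$ exactly when $ij$ is an edge, and $\bar C$ is the pattern of $I_n$. Realizations may be symmetric or not. On networks, Problem 3 coincides with Problem 1, and Problem 4 with Problem 2.

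## III. Preliminaries

In a bipartite graph, let $\Gamma(T)$ be the neighborhood of a set $T$ of left vertices. The set $T$ is a *Hall violator* if $|\Gamma(T)|<|T|$. It is a *stopping set* if it is nonempty and no right vertex has exactly one neighbor in $T$. In an undirected graph, a *fort* is a nonempty set $T$ such that no vertex outside $T$ has exactly one neighbor in $T$.

**Lemma 1:** For the network of a graph, $r_{\rm str}$ is at least the minimum size of a fort. If a set $T$ has fewer than $|T|$ neighbors in total, then $r_{\rm gen}\le|T|$.

**Proof:** By the PBH test, removing $S$ makes a strict realization unobservable exactly when an eigenvector $x$ of $A$ is supported in $S$. If a vertex $i$ outside the support had exactly one neighbor $j$ in it, then $0=\lambda x_i=A_{ij}x_j\ne0$. So the support is a fort. For the second claim, the columns $T$ of any realization of $\bar A$ occupy fewer than $|T|$ rows. Hence a nonzero null vector is supported in $T$. ∎

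We use three known results.

**Lemma 2 (PCP theorem [13], [19]):** There are $\theta\in(0,1)$ and a polynomial-time transformation of 3-CNF formulas with the following property. Satisfiable formulas stay satisfiable. Unsatisfiable ones become formulas in which every assignment violates at least a fraction $\theta$ of the clauses.

**Lemma 3 (linear lossless condensers [20], [21]):** Let $a\ge2$ and $1\le k\le w$ be integers, and let $0<\zeta<1$. Put $\beta=\lceil\log(w^2/\zeta)\rceil$ and $d=2^{(a+1)\beta}$. For an $\mathbb F_2$-space $X$ of dimension at most $w$, one can compute in time $\mathrm{poly}(w,d)$ subspaces $H_1,\dots,H_d$ of codimension at most $(1+1/a)k+\log d$ such that
$$\mathbb E_u|S\bmod H_u|\ge(1-\zeta)|S|\quad\text{for all }S\subseteq X\text{ with }|S|\le2^k .$$

This is [20, Theo. 3.3] with field size $d$, power $h=2^{a\beta}$ and $t=\lceil k/(a\beta)\rceil$ output symbols. That theorem gives expansion at least $d-wht\ge(1-\zeta)d$ for sets of size at most $h^t$. The maps are $\mathbb F_2$-linear because $h$ is a power of two [21]. The inequality persists if each $H_u$ is replaced by a subspace of it.

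**Lemma 4 (lossless vertex expanders [22]):** There are constants $D\ge8$ and $\alpha>0$, and an algorithm that, given $q$, constructs in time $\mathrm{poly}(q)$ a $D$-regular undirected graph on $\Theta(q)$ vertices in which every set $T$ with $|T|\le\alpha q$ has at least $3D|T|/4$ neighbors.

## IV. Approximation Complexity of Problems 1–5

All reductions in this paper are deterministic and run in polynomial time.

**Theorem 1:** There is an absolute constant $\Delta$ such that, for every fixed $\varepsilon\in(0,1/2)$, the following task is NP-hard. Given a connected undirected graph with $n$ vertices and maximum degree at most $\Delta$, distinguish between two cases for its network:

- *Fragile:* $r_{\rm gen}\le n^{\varepsilon}$.
- *Robust:* every fort has more than $n^{1-\varepsilon}$ vertices, and hence $r_{\rm str}>n^{1-\varepsilon}$.

We derive this from the following theorem, proved in Section V.

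**Theorem 2:** For every fixed $\varepsilon\in(0,1/2)$, the following task is NP-hard. Given a bipartite graph with $N$ vertices, all of degree between one and three, distinguish between two cases:

- There is a Hall violator of size at most $N^\varepsilon$.
- There is no stopping set of size at most $N^{1-\varepsilon}$.

**Proof of Theorem 1:** Take a graph from Theorem 2 with parameter $\varepsilon/2$, left side $\mathcal L$ and right side $\mathcal R$. We may assume that $N$ is large.

Apply Lemma 4 with $q=\Theta(N)$ such that $\alpha q\ge(D^2+1)N$. Let $\mathcal Z$ be a connected component of the expander. Expansion forces $|\mathcal Z|>\alpha q$. We can therefore greedily choose $|\mathcal R|$ vertices of $\mathcal Z$ at pairwise distance at least three. Call them anchors, and join each vertex of $\mathcal R$ to its own anchor. After merging any parallel edges, the graph on $\mathcal L\cup\mathcal R\cup\mathcal Z$ is connected, has $n=\Theta(N)$ vertices, and has degree at most $D+1$.

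The vertices of $\mathcal L$ have no new neighbors. So in the first case of Theorem 2, Lemma 1 gives $r_{\rm gen}\le n^\varepsilon$.

In the second case, let $T\neq\emptyset$ and $|T|\le n^{1-\varepsilon}\le N^{1-\varepsilon/2}$. We find a vertex outside $T$ with exactly one neighbor in $T$.

- Suppose $t=|T\cap\mathcal Z|>0$. At least $2(3Dt/4)-Dt\ge4t$ vertices of $\mathcal Z$ have exactly one neighbor in $T\cap\mathcal Z$. At most $t$ of them lie in $T$, and at most $t$ are anchors. Any remaining one will do.
- Suppose $T$ misses $\mathcal Z$ but contains a vertex of $\mathcal R$. Take the anchor of that vertex.
- Suppose $T\subseteq\mathcal L$. Since $T$ is not a stopping set, a vertex of $\mathcal R$ will do.

Thus $T$ is not a fort. ∎

**Corollary 1:** Fix $\varepsilon\in(0,1)$. Unless P = NP, none of Problems 1–5 has a polynomial-time $n^{1-\varepsilon}$-approximation, even on the networks of Theorem 1. For Problems 1 and 3 this holds under every polynomial-time rule for choosing nonzero weights, including the rule that sets them all to one. The minimum size of a fort is equally hard to approximate.

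**Proof:** By (1) and Lemma 1, each quantity lies between the minimum fort size and $r_{\rm gen}$. Apply Theorem 1 with $\varepsilon/2$. ∎

**Corollary 2:** Fix $\varepsilon\in(0,1)$. Consider patterns with $N$ rows and columns in total and at most three stars in each row and column. The following are NP-hard to approximate within $N^{1-\varepsilon}$:

- the minimum size of a stopping set of columns;
- the generic spark, that is, the least number of generically dependent columns;
- the minimum weight of a nonzero null vector, over any field and under any polynomial-time rule for filling the stars with nonzero elements.

**Proof:** The support of a nonzero null vector is a stopping set, and every Hall violator supports such a vector. Apply Theorem 2 with $\varepsilon/2$. ∎

**Remark 1:** On networks all five optima lie between $1$ and $n$, so the exponent in Corollary 1 is optimal. Theorem 1 says more than separate hardness results for the five problems. Instances that are hard for one index might be easy for another. Here the same instances are hard for all of them, and knowing or choosing the nonzero weights does not help.

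## V. From Hall Violators to Stopping Sets

We start from a constraint system in which lists of labels, even very long ones, cannot imitate a solution. For a map $\pi$ and a finite set $S$, write
$$\delta(\pi,S)=|S|-|\pi(S)|.$$

**Definition 1:** A *label system* with parameters $(m,L)$ is a loopless multigraph without isolated nodes, with the following data.

- Each node $v$ has an $\mathbb F_2$-space $X_v$ and an admissible set $\Sigma_v\subseteq X_v$. We require $\Sigma_v=X_v$ whenever $\dim X_v>m+3$.
- Each edge $e=vv'$ has a space $Y_e$ of dimension at least $m$, and linear surjections $\pi_{e,v}:X_v\to Y_e$ and $\pi_{e,v'}:X_{v'}\to Y_e$.

The *width* is $\max_v\dim X_v$. The system is *satisfiable* if there are $x_v\in\Sigma_v$ whose two images agree on every edge.

An *end* is a pair $(e,v)$ with $v$ incident to $e$. A *list assignment* is a family $S=(S_v)$ with $S_v\subseteq\Sigma_v$ and $|S_v|\le L$. Empty lists are allowed. Define
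$$\mathrm{Dis}(S)=\sum_{e=vv'}|\pi_{e,v}(S_v)\triangle\pi_{e,v'}(S_{v'})|,$$
$$\mathrm{Loss}(S)=\sum_{(e,v)}\delta(\pi_{e,v},S_v),\qquad \mathrm{Mass}(S)=\sum_{(e,v)}|S_v|.$$
The summand in $\mathrm{Dis}$ is the *disagreement* of $e$. The system is *$(\Lambda,\gamma)$-sound* if every list assignment satisfies
$$\mathrm{Dis}(S)\ge\Lambda\,\mathrm{Loss}(S)+\gamma\,\mathrm{Mass}(S).$$

**Theorem 3:** Fix an integer $a\ge2$. From a 3-CNF formula one can compute in polynomial time a polynomially bounded number $W=2^s$ and a label system with $m=(a+3)s$ and $L=W^a$. The system has between $1$ and $W$ edges, and width at most $m+s$. It is satisfiable if the formula is, and $(1,1/W)$-sound otherwise. The number $W$ can be made larger than any given constant.

Section VI proves Theorem 3. We now use it.

**Proof of Theorem 2:** Apply Theorem 3 with $a>20/\varepsilon$. The construction has four steps. We write $E(U)$ for the set of edges inside a vertex set $U$.

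*Step 1) A small gap in average degree.* Define a graph $G$ with vertex capacities $\kappa$. For each $x\in\Sigma_v$ it has a vertex $(v,x)$ of capacity $\deg(v)/2$. For each $y\in Y_e$ it has a vertex $(e,y)$ of capacity $1$. Join $(v,x)$ to $(e,\pi_{e,v}x)$ for every $e$ at $v$.

The graph has $O(W^{a+5})$ vertices, and its capacities are at most $W$. Each fiber of each $\pi_{e,v}$ has at most $W$ elements, so degrees are at most $2W$.

A satisfying labeling, together with its images, gives a set $U_0$ with
$$0<|E(U_0)|=\kappa(U_0)\le2W.\tag{2}$$

Suppose instead that the system is sound, and let $|U|\le L$. The vertices $(v,x)\in U$ form a list assignment $S$. For $e=vv'$, let $n_{e,y}$ count the neighbors of $(e,y)$ in $U$. Then
$$\sum_{y:\,(e,y)\in U}(n_{e,y}-1)\le|S_v|+|S_{v'}|-|\pi_{e,v}(S_v)\cup\pi_{e,v'}(S_{v'})|.$$
The sizes of these unions sum to $(\mathrm{Mass}-\mathrm{Loss}+\mathrm{Dis})/2$. The vertices $(v,x)\in U$ have total capacity $\mathrm{Mass}/2$. Hence
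$$|E(U)|-\kappa(U)\le\frac{\mathrm{Loss}-\mathrm{Dis}}2\le-\frac{\mathrm{Mass}}{2W}.$$
Since $|E(U)|\le\mathrm{Mass}$, we obtain
$$\Big(1+\frac1{2W}\Big)|E(U)|\le\kappa(U)\qquad\text{whenever }|U|\le L.\tag{3}$$

*Step 2) From average degree to minimum degree.* Inequality (3) only provides a vertex of degree less than twice its capacity. Coupling copies of $G$ along a line removes the factor two.

Orient $G$ arbitrarily, and put $c=4W$ and $J=(c+1)^2$. The graph $G'$ has vertices $(z,j)$, for $z\in G$ and $j\in[J]$, with positive integer capacities $\kappa'(z,j)=c\kappa(z)$. For each edge $z\to z'$, join $(z,j)$ to $(z',j+o)$ for all offsets $0\le o\le c$ with $j+o\le J$. This graph has $O(W^{a+7})$ vertices, and its degrees and capacities are $O(W^2)$.

In the satisfiable case put $U_1=U_0\times[J]$. Since $(c+1)(J-c)>cJ$, (2) gives
$$\kappa'(U_1)<|E(U_1)|=O(W^4),\qquad\kappa'(U_1)\le2cJW.\tag{4}$$

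In the sound case we claim that every nonempty set $F$ of at most $L/2$ edges of $G'$ has a vertex $y$ with
$$1\le\deg_F(y)\le\kappa'(y).\tag{5}$$
Let $U$ be the set of those $z$ for which $F$ touches some $(z,j)$, and let $\varphi_z$ be the least such $j$. Then $|U|\le L$.

Fix an edge $z\to z'$ inside $U$, and consider the edges of $F$ derived from it. One that meets $(z,\varphi_z)$ has offset $o\ge\varphi_{z'}-\varphi_z$. One that meets $(z',\varphi_{z'})$ has offset $o\le\varphi_{z'}-\varphi_z$. At most one of the $c+1$ offsets satisfies both inequalities. So these edges contribute at most $c+2$ to the two degrees together. By (3),
$$\sum_{z\in U}\deg_F(z,\varphi_z)\le(c+2)|E(U)|\le c\,\kappa(U).$$
Some $y=(z,\varphi_z)$ therefore satisfies (5).

*Step 3) From minimum degree to a unique neighbor.* At each vertex $y$ of $G'$, give the incident edges $f$ distinct numbers $n_y(f)\in[\deg y]$. Let $b=O(W^4)$ be the maximum degree times the maximum capacity. Put $I=2cJWb+1=O(W^8)$.

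Define a bipartite graph $\mathcal B$ as follows.

- The left vertices are $(f,i)$, with $f$ an edge of $G'$ and $i\in[I]$.
- The right vertices are $(y,t,i')$, with $y$ a vertex of $G'$, $t\in[\kappa'(y)]$ and $i'\in[I+b]$.
- Join $(f,i)$ to $(y,t,i+t\,n_y(f))$ for both endpoints $y$ of $f$ and all $t\in[\kappa'(y)]$.

Delete the isolated right vertices. Then $\mathcal B$ has $O(W^{a+19})$ edges, and its degrees are positive and $O(W^2)$.

In the satisfiable case, $T=E(U_1)\times[I]$ has size $O(W^{12})$. It is a Hall violator, because (4) gives
$$|\Gamma(T)|\le\kappa'(U_1)(I+b)<(\kappa'(U_1)+1)I\le|T|.$$

In the sound case, let $T$ be a nonempty left set with $|T|\le L/2$. Let $F$ be the set of edges occurring in $T$, and choose $y$ by (5). For each $f\in F$ at $y$, let $i_f$ be the least $i$ with $(f,i)\in T$. The lines $t\mapsto i_f+t\,n_y(f)$ have distinct slopes. Their lower envelope thus has at most $\deg_F(y)-1<\kappa'(y)$ breakpoints. So for some $t\in[\kappa'(y)]$, exactly one line attains the minimum value $i'$. The vertex $(y,t,i')$ has exactly one neighbor in $T$, and $T$ is not a stopping set.

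*Step 4) Degree three.* Replace each vertex of $\mathcal B$, of degree $g$ say, by a path that alternates between $g$ *copies* on its own side and $g-1$ *connectors* on the other side. Attach one old edge to each copy.

Given a Hall violator $T$ of $\mathcal B$, take all left vertices on the paths of $T\cup\Gamma(T)$. Their neighbors lie on the same paths. Each path of $T$ has one more left than right vertex, and each path of $\Gamma(T)$ has one fewer. So the violator of Step 3 gives a violator of size $O(W^{14})$.

Conversely, let $T^*$ be a stopping set of the new graph. Right connectors have degree two, so $T^*$ contains all or none of the copies of each old left vertex. Let $T$ be the set of old left vertices whose copies it contains.

Consider an old right vertex some of whose copies have a neighbor in $T^*$. The first such copy along the path has no preceding connector in $T^*$. So its next connector and its old neighbor both lie in $T^*$. The last such copy is then a different one, and by symmetry its old neighbor lies in $T^*$ too. The old right vertex thus has at least two neighbors in $T$. It follows that $T$ is nonempty and is a stopping set of $\mathcal B$, with $|T|\le|T^*|$.

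Finally, add isolated edges if necessary so that $W^a\le N=O(W^{a+19})$. This creates no stopping sets. We have $N^\varepsilon\ge W^{20}$ and $N^{1-\varepsilon}=O(W^{a-1})$. For large $W$, the first exceeds the size of the violator and the second is at most $L/2$. ∎

## VI. Construction of the Label System

We begin with a system whose main node holds a whole assignment, and then repeatedly reduce the width.

Apply Lemma 2, and add unused variables so that the formula has $\nu$ variables and at most $\nu$ clauses, with $\nu$ large in terms of $a$. Set
$$s=40(a+1)\lceil\log\nu\rceil,\quad L=2^{as},\quad m=(a+3)s,\quad\eta=2^{-\lceil\sqrt{\log\nu}\rceil}.$$
In a round with width bound $w$, where $m\le w\le\nu$, we use Lemma 3 with $\zeta=\eta/w$. Thus $d\le(2w^3/\eta)^{a+1}$ and $\log d\le s$. In Lemmas 5–7, the constants in $O(\cdot)$ are absolute.

### A. Lossless Families

A family of maps $(\pi_u)_{u\in[d]}$ is *lossless* if $\mathbb E_u\delta(\pi_u,S)\le\eta|S|$ whenever $|S|\le2L$. Two distinct points then have equal images for at most a fraction $2\eta$ of the indices. Subspaces $(K_u)$ of $X$ are *lossless modulo* a subspace $M$ if the maps $X/M\to X/(M+K_u)$ form a lossless family.

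We have $(1+1/a)(as+1)+\log d\le m$. By Lemma 3, every space of dimension between $m$ and $w$ therefore has a lossless family of $d$ linear surjections onto $\mathbb F_2^m$, even with $\eta/w$ in place of $\eta$. We call these its *hashes*.

We use the following elementary facts:
$$|\delta(\pi,S)-\delta(\pi,S')|\le|S\triangle S'|,\qquad|\pi(S)\triangle\pi(S')|\le|S\triangle S'|,\tag{6}$$
$$\delta(\pi'\circ\pi,S)=\delta(\pi,S)+\delta(\pi',\pi(S)),\tag{7}$$
$$|S\triangle S'|\le|\pi(S)\triangle\pi(S')|+2\delta(\pi,S\cup S').\tag{8}$$
For (8), note that at most $2\delta(\pi,S\cup S')$ points of $S\cup S'$ share their image with another point of that set. The other points of $S\triangle S'$ map injectively into $\pi(S)\triangle\pi(S')$.

### B. Frames

**Definition 2:** A *frame* on $X$ consists of three families of $d$ subspaces $K_P$. We call the indices $P$ *tables*. We require two properties.

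- (F1) Each family is lossless modulo $K_Q$ and modulo $K_Q+K_R$, for all tables $Q,R$ taken one from each of the other two families.
- (F2) Suppose cosets $y_P\in X/K_P$ are given for at least half of each family, and any two from different families intersect. Then the given cosets of the first family have a common point.

Two cosets $y_P,y_Q$ intersect exactly when they agree modulo $K_P+K_Q$. The next lemma shows that nearly consistent lists on a frame come from one list in $X$. Its constants do not depend on the length of the lists.

**Lemma 5:** Let $S_P\subseteq X/K_P$ have size at most $L$ for every table of a frame. Put $\mu=\mathbb E_P|S_P|$. Let $\phi$ be the average, over pairs $P,Q$ from different families, of the size of the symmetric difference of the images of $S_P$ and $S_Q$ in $X/(K_P+K_Q)$. Then there is $\Omega\subseteq X$ with $|\Omega|\le L$ and
$$\big||\Omega|-\mu\big|+\mathbb E_{P\text{ in family }1}|S_P\triangle(\Omega\bmod K_P)|=O(\phi+\eta|\Omega|).$$

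**Proof:** Put $\tau=\phi+\eta\mu$.

*Step 1) One coset per table.* Let $\sigma$ assign cosets to some of the tables. A triple with one table from each family *fails* unless its three cosets are defined and intersect pairwise. Let $\epsilon$ be the fraction of failing triples. We claim that some $x\in X$ satisfies $\sigma(P)=x+K_P$ on all but a fraction $6\epsilon$ of the first family.

We may assume $\epsilon<1/6$. Call a table good if less than a third of the triples through it fail. In each family, at most a fraction $3\epsilon<1/2$ of the tables are not good.

Let $P,Q$ be good tables from different families. For more than a third of the tables $R$ in the remaining family, $\sigma(R)$ meets both $\sigma(P)$ and $\sigma(Q)$. For these $R$, the cosets $\sigma(P),\sigma(Q)$ agree modulo $K_P+K_Q+K_R$. Since $2\eta<1/3$, (F1) shows that they agree modulo $K_P+K_Q$. Now (F2), applied to the good tables, proves the claim.

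*Step 2) Matchings and triangles.* For each pair $P,Q$ from different families, fix a maximum matching between intersecting cosets of $S_P$ and $S_Q$. The number of unmatched cosets is the size of the symmetric difference of the two images, plus the two values of $\delta$. By (F1), its average is $O(\tau)$. Hence $\mathbb E\big||S_P|-|S_Q|\big|=O(\tau)$. It follows that $\mathbb E\big||S_P|-\mu\big|=O(\tau)$ within each family.

A *triangle* consists of three pairwise matched cosets. Take $P,Q,R$ from families 1, 2, 3, and follow $z\in S_R$ along the matchings through $Q$ and $P$ back to $R$. If $z$ is in no triangle, then a step is undefined or the walk ends at some $z'\ne z$.

Each step is injective, so the first event occurs for $O(\tau)$ cosets on average. In the second event, $z$ and $z'$ agree modulo $K_P+K_Q+K_R$. By (F1) and (7), this concerns at most $4\eta|S_R|$ cosets on average over $P,Q$. So on average only $O(\tau)$ members of $S_R$ are in no triangle on $P,Q,R$.

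*Step 3) Separating the lists.* Fix $P_0$ in family 1 and $Q_0$ in family 2. For $y\in S_{P_0}$ define a partial assignment $\sigma_y$. On a table of family 2 or 3, it takes the partner of $y$. On a table of family 1, it takes the partner of $\sigma_y(Q_0)$. On each table, the map $y\mapsto\sigma_y$ is injective where defined. Let $\epsilon_y$ be the fraction of triples failing for $\sigma_y$.

Choose $P_0,P,Q_0,Q,R$ independently from their families. Suppose $z\in S_R$ lies in a triangle with each of the pairs $(P_0,Q_0)$, $(P_0,Q)$, $(P,Q_0)$ and $(P,Q)$. Let $y$ be its partner in $S_{P_0}$. The first three triangles show that $\sigma_y(P)$ and $\sigma_y(Q)$ are partners of $z=\sigma_y(R)$. The fourth shows that $(P,Q,R)$ does not fail for $\sigma_y$. Distinct $z$ give distinct $y$. By Step 2,
$$\mathbb E_{P_0,Q_0}\sum_{y\in S_{P_0}}(1-\epsilon_y)\ge\mu-O(\tau).$$
We can therefore fix $P_0,Q_0$ such that $\sum_y\epsilon_y+\big||S_{P_0}|-\mu\big|=O(\tau)$.

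Let $x_y$ be the point that Step 1 gives for $\sigma_y$, and put $\Omega=\{x_y:y\in S_{P_0}\}$. For $P$ in family 1, let $g_P$ count the $y$ with $\sigma_y(P)=x_y+K_P$. Then $\mathbb E g_P\ge|S_{P_0}|-O(\tau)$. By injectivity,
$$g_P\le|S_P\cap(\Omega\bmod K_P)|\le|\Omega|\le|S_{P_0}|\le L.$$
Both terms in the lemma are thus $O(\tau)$. As $\eta$ is small, this also gives $\mu=O(|\Omega|+\phi)$. Hence $\tau=O(\phi+\eta|\Omega|)$. ∎

**Definition 3:** A frame on $X$ is a *$(w',\rho)$-frame* if it has the following two properties.

- For all tables $P,Q$ from different families, $\dim X/K_P\le w'$ and $\dim X/(K_P+K_Q)\ge m$.
- Every linear map $\lambda$ on $X$ of rank at most $\rho$ has a subspace $Z\subseteq\ker\lambda$ such that $\dim X/Z\le w'$, the first family is lossless modulo $Z$, and $\dim X/(Z+K_P)\ge m$ for all $P$ in that family.

**Lemma 6:** Let $p=\dim X\le w$.

(a) If $p\ge m^3$, then $X$ has a $(3mp^{2/3},2m)$-frame.

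(b) If $g=\lfloor(p-m)/4\rfloor\ge1$, then $X$ has a $(p-g,p-g)$-frame.

The frames and the subspaces $Z$ are computable in time $\mathrm{poly}(w,d)$.

**Proof:** (a) Put $q=\lfloor p^{1/3}\rfloor\ge m$ and $E=\mathbb F_2^q$. Write $X=(E\otimes E\otimes E)\oplus X_0$, where $\dim X_0\le6q^2$. Let $h_u$ be the hashes of $E$, with kernels $H_u$. The three families are
$$H_u\otimes E\otimes E,\qquad E\otimes H_u\otimes E,\qquad E\otimes E\otimes H_u .$$

We show that the first family is lossless modulo $E\otimes M$ for every subspace $M\subseteq E\otimes E$. With symmetry, this gives (F1). The quotient is $E^j\oplus X_0$ for some $j\le w$, and the map in question applies $h_u$ to each of the $j$ coordinates. We argue by the first differing coordinate, as in [9].

Consider a multiset in $E$ of size at most $2L$, with multiplicities $\omega$. In each fiber of $h_u$, keep only one value of largest multiplicity. The discarded multiplicity equals
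$$\sum_{i\ge1}\delta\big(h_u,\{x:\omega(x)\ge i\}\big).$$
Its expectation is at most a fraction $\eta/w$ of the total.

Now let $S\subseteq E^j\oplus X_0$ with $|S|\le2L$. For each $t\in[j]$, partition all of $S$ by its first $t-1$ coordinates, and apply this discarding rule to coordinate $t$ within each class. On average at most $\eta|S|$ points are discarded in total. Two survivors that first differ at coordinate $t$ have different hashes there, and the map preserves $X_0$. So it is injective on the survivors, as required.

For (F2), note that all given cosets have the same $X_0$-component. For $i=1,2$, let $\mathbf h_i:E\to Y_i$ stack the hashes of the given tables of family $i$. The map $\mathbf h_2$ is injective, since a nonzero vector lies in at most a fraction $2\eta$ of the $H_u$. Let $\mathbf g$ be a left inverse of it. The given cosets form tensors $z_1\in Y_1\otimes E\otimes E$ and $z_2\in E\otimes Y_2\otimes E$. Pairwise intersection means
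$$(\mathrm{id}\otimes\mathbf h_2\otimes\mathrm{id})z_1=(\mathbf h_1\otimes\mathrm{id}\otimes\mathrm{id})z_2 .$$
Hence $x=(\mathrm{id}\otimes\mathbf g\otimes\mathrm{id})z_2$ satisfies $(\mathbf h_1\otimes\mathrm{id}\otimes\mathrm{id})x=z_1$. Together with the $X_0$-component, it is the required point.

Given $\lambda$ of rank at most $2m$, let $M=\{z\in E\otimes E:\lambda(E\otimes z)=0\}$. Its codimension is at most $2mq$. If $M=E\otimes E$, replace it by a hyperplane. Put $Z=E\otimes M$. Both $X/Z$ and $X/K_P$ have dimension at most $(2m+6)q^2\le3mp^{2/3}$. The quotients by $K_P+K_Q$ and $Z+K_P$ have dimension at least $m^2q$ and $m\operatorname{codim}M$, respectively.

(b) Apply Lemma 3 with $k=as+1+2g$. The codimensions are at most $m+3g\le p-g$. So we can shrink the subspaces to subspaces $K_u$ of dimension exactly $g$. Use this family three times.

Let $\dim M\le2g$, and let $S\subseteq X/M$ with $|S|\le2L$. The preimage of $S$ in $X$ has $|S||M|\le2^k$ points. The fibers of $X/K_u\to X/(M+K_u)$ have at most $|M|$ points. Hence the image of $S$ has average size at least $(1-\eta)|S|$, and the family is lossless modulo $M$. This gives (F1). It also allows any $g$-dimensional $Z\subseteq\ker\lambda$. The dimension bounds hold because $p-2g\ge m$.

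Applying Lemma 3 to the set $M$ itself shows that $K_u\cap M\ne0$ for at most a fraction $2\eta$ of the indices. For (F2), choose given tables $P,Q$ in families 1 and 2 with $K_P\cap K_Q=0$. Let $x$ be the unique point of $y_P\cap y_Q$.

At least a fraction $1/2-2\eta$ of the tables $R$ in family 3 are given and satisfy $K_R\cap(K_P+K_Q)=0$. For such an $R$, take $x'\in y_P\cap y_R$ and $x''\in y_Q\cap y_R$. Their difference lies in $K_R\cap(K_P+K_Q)$. So $x'=x''=x$, and $x\in y_R$.

Every given coset $y_{P'}$ of family 1 therefore agrees with $x$ modulo $K_{P'}+K_R$ for more than a fraction $2\eta$ of the $R$. By (F1), $x\in y_{P'}$. ∎

### C. Reducing the Width

**Lemma 7:** There is an absolute integer constant $c_0$ with the following property. Let $\Lambda\ge1$ be an integer, $w'\ge m+3$ and $\rho\in\{m,2m\}$. Take a label system of width at most $w$ in which each space of dimension above $w'$ has a $(w',\rho)$-frame from Lemma 6. In time polynomial in its size, $d$ and $\Lambda$, one can construct a label system such that:

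1) Its width is at most $w'$, and it has at most $c_0\Lambda^2d^2$ times as many edges.

2) It is satisfiable if the old system is.

3) It is $(\Lambda,\gamma/(c_0\Lambda^2))$-sound if the old system is $(\Lambda^*,\gamma)$-sound and $c_0\Lambda^3\eta\le\gamma\le1$. Here $\Lambda^*=\Lambda$ if $\rho=2m$, and $\Lambda^*=c_0\Lambda^2$ if $\rho=m$.

**Proof:** *Step 1) Construction.* Call $v$ large if $\dim X_v>w'$. Replace each large $v$ by one node for each table $P$ of its frame, with space $X_v/K_P$.

For each end $(e,v)$ with $v$ large and each $u\in[d]$, add a node called a *port*. Let $h_u$ be the hashes of $Y_e$, and $h'_u$ those of $X_v$. Put
$$\lambda=h_u\circ\pi_{e,v}\ \text{ if }\rho=m,\qquad\lambda=(h_u\circ\pi_{e,v},\,h'_u)\ \text{ if }\rho=2m.$$
The space of the port is $X_v/Z$, where $Z\subseteq\ker\lambda$ comes from Definition 3. All labels of the new nodes are admissible. A node that is not large is kept, and serves as all of its own ports.

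With integers $1\le k_1\le k_2$ chosen below, there are three kinds of edges.

- *Link edges.* For each old edge $e$ and each $u$, join its two ports of index $u$ by $d$ parallel edges. The maps to $\mathbb F_2^m$ are induced by $h_u\circ\pi_{e,v}$.
- *Port edges.* Join each port of a large $v$ to each table $P$ in the first family of $v$ by $k_1$ edges. The maps are the quotient maps to $X_v/(Z+K_P)$.
- *Frame edges.* For each end at a large $v$, join each pair of its tables $P,Q$ from different families by $k_2$ edges. The maps are the quotient maps to $X_v/(K_P+K_Q)$.

This is a label system of width at most $w'$. The number of edges grows by a factor of at most $d^2(1+2k_1+6k_2)$. The images of a satisfying labeling satisfy it.

*Step 2) Decoding.* Assume $k_2\eta\le1$, and let $S$ be a list assignment of the new system. For large $v$, let $\Omega_v$ and $\phi_v$ come from Lemma 5. For other $v$, let $\Omega_v=S_v$. Then $\Omega$ is a list assignment of the old system. Put $\mathsf M=\mathrm{Mass}(\Omega)$.

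Define four sums over the ends at large nodes:

- $\Phi$ sums $\phi_v$;
- $\Psi$ sums the average disagreement of the port edges of the end;
- $\mathsf f$ sums $\mathbb E_P|S_P\triangle(\Omega_v\bmod K_P)|$, with $P$ in the first family;
- $\mathsf p$ sums $\mathbb E_u|S_{\rm port}\triangle(\Omega_v\bmod Z)|$.

Lemma 5 gives $\mathsf f=O(\Phi+\eta\mathsf M)$. Apply (8) to $S_{\rm port}$ and $\Omega_v\bmod Z$, using that the first family is lossless modulo $Z$. With (6), this gives $\mathsf p\le\Psi+\mathsf f+2\eta(\mathsf M+\mathsf p)$. Hence
$$\mathsf p=O(\Psi+\Phi+\eta\mathsf M).$$

*Step 3) Estimates.* All contributions in this step are divided by $d^2$.

By (6), and by (8) applied to the hashes of $Y_e$, the link edges have disagreement at least $\mathrm{Dis}(\Omega)-2\eta\mathsf M-\mathsf p$. Thus
$$d^{-2}\mathrm{Dis}(S)\ge\mathrm{Dis}(\Omega)+k_1\Psi+3k_2\Phi-O(\Psi+\Phi+\eta\mathsf M).\tag{9}$$

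Let $\mathsf z$ be the sum of $\mathbb E_u\delta(X_v\to X_v/Z,\Omega_v)$ over the ends at large nodes. The map $\lambda$ factors through $X_v/Z$. So (7) gives $\mathsf z\le\chi\,\mathrm{Loss}(\Omega)+\eta\mathsf M$, where $\chi=1$ if $\rho=m$ and $\chi=0$ if $\rho=2m$. By (6), (7) and losslessness, the contributions to the loss are at most:

- $\mathrm{Loss}(\Omega)+\eta\mathsf M+\mathsf p$ from link edges;
- $k_1\eta(\mathsf M+\mathsf p)$ from the port side of port edges;
- $k_1(\mathsf f+\mathsf z+\eta\mathsf M)$ from the table side of port edges;
- $O(k_2\eta(\mathsf M+\Phi))$ from frame edges, by (F1) and Lemma 5.

Adding them gives
$$d^{-2}\mathrm{Loss}(S)\le(1+\chi k_1)\mathrm{Loss}(\Omega)+O(\Psi+k_1\Phi+k_2\eta\mathsf M).\tag{10}$$

The three kinds of edges have mass at most $\mathsf M+\mathsf p$, $k_1(2\mathsf M+\mathsf p+\mathsf f)$ and $O(k_2(\mathsf M+\Phi))$, respectively. So
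$$d^{-2}\mathrm{Mass}(S)=O(k_2\mathsf M+k_1\Psi+k_2\Phi).\tag{11}$$

*Step 4) Multiplicities.* Let the integer $c\ge1$ bound the constants in (9)–(11). Set
$$k_1=4c\Lambda,\qquad k_2=k_1^2,\qquad c_0=144c^3,\qquad\gamma'=\gamma/(c_0\Lambda^2).$$
The edge bound in 1) follows. Under the hypothesis of 3) we have $k_2\eta\le1$, and $d^{-2}(\mathrm{Dis}-\Lambda\,\mathrm{Loss}-\gamma'\mathrm{Mass})(S)$ is at least
$$\begin{aligned}&\mathrm{Dis}(\Omega)-\Lambda(1+\chi k_1)\mathrm{Loss}(\Omega)-c(\eta+\Lambda k_2\eta+\gamma'k_2)\mathsf M\\&\quad+(k_1-c-c\Lambda-c\gamma'k_1)\Psi+(3k_2-c-c\Lambda k_1-c\gamma'k_2)\Phi .\end{aligned}$$
The coefficients of $\Psi$ and $\Phi$ are nonnegative. Also $\Lambda(1+\chi k_1)\le\Lambda^*$ and $c(\eta+\Lambda k_2\eta+\gamma'k_2)\le\gamma$. So the first line is nonnegative by the soundness of the old system. ∎

### D. Proof of Theorem 3

*Step 1) The schedule.* Start with the width bound $w=\nu$, and apply Lemma 7 until $w\le m+s$, as follows.

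- While $w\ge(3m)^6$, take $w'=\lfloor w^{5/6}\rfloor$ and $\rho=2m$. Every large node has dimension $p\ge m^3$, and $3mp^{2/3}\le w^{5/6}$. So Lemma 6(a) supplies the frames.
- Afterwards take $w'=w-\lfloor(w-m)/4\rfloor$ and use Lemma 6(b). The function $p\mapsto p-\lfloor(p-m)/4\rfloor$ is nondecreasing. At a large node its value lies between $m+\frac9{16}(w-m)$ and $w'$. So we can take $\rho=2m$ while $w\ge3m$, and $\rho=m$ after that.

There are $O(\log\log\nu)$ rounds. Only $O(\log a)$ of them use $\rho=m$. Prescribe $\Lambda=1$ after the last round, and work backwards through the values $\Lambda^*$ of Lemma 7. The resulting initial value $\Lambda_0$ is bounded in terms of $a$ alone.

*Step 2) The initial system.* Take a central node with space $X=\mathbb F_2^\nu$ and hashes $h_u$. For each clause and each $u\in[d]$, add a leaf with space $X/(\ker h_u\cap X')$. Here $X'$ is the subspace on which the variables of the clause vanish. The leaf space has dimension between $m$ and $m+3$. Its admissible labels are the classes that satisfy the clause. Join the leaf to the center, using the quotient map $\pi$ and the identity. This system is satisfiable if the formula is.

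Suppose the formula is unsatisfiable. Take a list assignment with list $\Omega$ at the center, and let $\bar\phi$ be the average disagreement per edge. On each edge, the members of $\Omega$ that violate the clause have inadmissible images. Since $h_u$ factors through $\pi$, the average loss is at most $\eta|\Omega|$. Hence
$$\bar\phi\ge(\theta-\eta)|\Omega|\ge\theta|\Omega|/2 .$$
The average mass is at most $2|\Omega|+\bar\phi\le5\bar\phi/\theta$. For large $\nu$ we have $\Lambda_0\eta\le\theta/4$. The system is therefore $(\Lambda_0,\theta/10)$-sound.

*Step 3) Soundness and size.* Each round divides $\gamma$ by at most $c_0\Lambda_0^2$. So $\gamma\ge(\log\nu)^{-O(1)}$ throughout, with an exponent depending on $a$. For large $\nu$, the condition $c_0\Lambda^3\eta\le\gamma$ holds in every round. The final system is thus $(1,2^{-s})$-sound.

The sum of $\log w$ over all rounds is at most $(6+o(1))\log\nu$. The number of rounds times $\log(1/\eta)$ is $o(\log\nu)$. The initial system has at most $\nu(2\nu^3/\eta)^{a+1}$ edges. So the logarithm of the final number of edges is at most
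$$\big(1+3(a+1)+36(a+1)+o(1)\big)\log\nu\le s .$$
Spaces and maps are stored as matrices, and only admissible sets of size at most $2^{m+3}$ are listed. The construction therefore takes polynomial time. ∎

## VII. The minSBO under Constant Bound Assumptions

The minSRO is polynomial when the geometric multiplicities of $A$, or the matching deficiency $k=n-\mathrm{grank}(\bar A)$, are bounded [1]. The same question for the minSBO was left open there. The two cases have different answers.

**Theorem 4:** (a) For structurally observable systems with bounded matching deficiency, Problem 4 is solvable in polynomial time.

(b) Problem 3 is NP-hard for observable systems with one sensor and no repeated eigenvalue.

**Proof:** (a) Let $T=\hat V\setminus S$ be the set of retained columns. By the criterion in [5], structural observability fails exactly when a sink strongly connected component of the state digraph misses $T$, or when $\mathrm{grank}\,\mathbf{col}\{\bar A,\bar C^T\}<n$. The first possibility is optimized by inspecting the components.

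For the second, we extend the enumeration of [1] by also guessing a few sensors. Put $f(G)=\mathrm{grank}\,\mathbf{col}\{\bar A,(I_n)_G\}$. For $Y\subseteq V$ and $G_0\subseteq[n]$ with $|Y|+|G_0|\le k-1$, define
$$T(Y,G_0)=\{j\in\hat V:\text{column }j\text{ of }\bar C\text{ is supported in }Y,\text{ or }f(G_0\cup\{j\})=f(G_0)\}.$$
We claim that the rank condition fails exactly when $T$ is contained in one of these sets.

Suppose $T\subseteq T(Y,G_0)$, and let $G=\{j:f(G_0\cup\{j\})=f(G_0)\}$. Submodularity gives $f(G)=f(G_0)\le n-k+|G_0|$. The rows of $\bar C^T$ outside $Y$ are supported in $G$. So every realization has rank at most $f(G)+|Y|<n$.

Conversely, suppose the rank condition fails. By Hall's theorem there is a column set $X$ with $h+|Y|<|X|$. Here $h$ counts the rows of $\bar A$ that meet $X$, and $Y$ is the set of rows of $\bar C^T$ that meet $X$. For $G=T\setminus X$ we have $f(G)\le n-|X|+h\le n-|Y|-1$. Greedily choose $G_0\subseteq G$ with $f(G_0)=f(G)$ and $|G_0|=f(G)-(n-k)$. Then $|Y|+|G_0|\le k-1$ and $T\subseteq T(Y,G_0)$.

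There are at most $(n+r+1)^{k-1}$ pairs $(Y,G_0)$. Each set $T(Y,G_0)$ is found with $n+1$ maximum matchings, and we keep the largest.

(b) Take a subset sum instance with positive integers $a_1,\dots,a_{n-1}$ and positive target $b\ne\sum_ia_i$. Consider $x=(a_1,\dots,a_{n-1},-b)^{\intercal}$ and the vectors $\mathbf 1+e_i$ for $i\in[n-1]$. The latter are independent. An equation $x=\sum_ic_i(\mathbf 1+e_i)$ would give both $\sum_ic_i=-b$ and $c_i=a_i+b>0$, which is impossible. So these $n$ vectors form a basis.

Let $A$ have this eigenbasis, with eigenvalues $1,\dots,n$, and let $C=\mathbf 1^{\intercal}$. The system is observable. By the PBH test, a nonempty retained set $T$ makes it unobservable exactly when $\sum_{j\in T}x_j=0$. Hence the optimum is less than $n$ exactly when the subset sum instance is solvable. ∎

## VIII. Conclusions

We have shown that it is NP-hard to tell a network that is fragile for all weights from one that is robust for all nonzero weights. The gap is $n^\varepsilon$ versus $n^{1-\varepsilon}$, and the networks are connected, undirected and of bounded degree. Unless P = NP, neither structural nor strong structural analysis makes observability robustness approximable in general. Bounded matching deficiency, in contrast, makes both structured problems of [1] exactly solvable.

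Our robust case concerns exact observability and gives no bound on conditioning. Whether the gap persists when that case must also have an observability margin independent of $n$ is not settled here.
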